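# P-Completeness and a Sharp Newton Radius for the Nearest Doubly Stochastic Matrix Problem with Symmetric Zero-One Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a starting point must be to the solution for a Newton-type method to find the nearest doubly stochastic matrix quickly. For symmetric zero-one data of order $n$, the worst-case answer is $n^{-(1+o(1))n}$, in the following sense. Fix $\delta\in(0,1)$. For large $n$, the modified semismooth Newton method of Hu, Im, Li and Wolkowicz is exact after one iteration from distance at most $n^{-(1+\delta)n}$. For infinitely many $n$, it can need $\Omega(\delta n)$ iterations from distance at most $n^{-(1-\delta)n}$. Moreover, deciding whether a given entry of the solution is zero is P-complete under NC reductions, even when a starting point within the latter distance is supplied. Thus, unless $\mathrm P=\mathrm{NC}$, no deterministic method with parallelizable iterations always finishes from that distance in polylogarithmically many iterations. Both lower bounds hold on instances with a nonsingular Jacobian and strict complementarity.

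## 1 Introduction

Convergence theorems for Newton's method promise a fast rate once the iterate is sufficiently close to a solution. For the nearest doubly stochastic matrix problem, Hu, Im, Li and Wolkowicz [8] prove such a theorem even when the generalized Jacobian is singular. Their method moves to a vertex of an equivalence class of dual vectors before each Newton step. Ding, Feng and Li [4] extend this idea to general polyhedra and make it globally convergent. A regularized method with fast local convergence is given in [11]. These theorems do not give the size of the neighbourhood in terms of $n$. In this paper we find its worst-case size for symmetric zero-one data, including the leading constant in the exponent. We also show that a different parallelizable iteration cannot improve this constant, unless $\mathrm P=\mathrm{NC}$.

The second result is closely related to the parallel complexity of matching. A perfect matching in a bipartite graph can be found in randomized polylogarithmic parallel time [9, 13], and its existence can now be decided in NC [2]. We show that finding the fractional perfect matching of least Euclidean norm is P-complete. To our knowledge, P-completeness was not known for this problem or for the nearest doubly stochastic matrix problem.

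### 1.1 Preliminaries

Given $\hat X\in\mathbb R^{n\times n}$, the problem is to find
$$X^*=\operatorname{argmin}\{\|X-\hat X\| : Xe=e,\ X^Te=e,\ X\ge0\}.$$
Here $e$ is the all-ones vector, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $Y_+$ for the entrywise positive part of $Y$.

#### 1.1.1 Optimality Conditions and the Modified Newton Method

For $y=(c,r)\in\mathbb R^{n}\times\mathbb R^{n-1}$, put $r_n=0$ and
$$Y(y)_{ij}=\hat X_{ij}+r_i+c_j .$$
We call $y$ a *solution* if $Y(y)_+$ is doubly stochastic. Solutions exist, and they are the vectors with $Y(y)_+=X^*$ [8, Theorem 1.1]. They form one of the equivalence classes $[y]=\{y':Y(y')_+=Y(y)_+\}$, denoted by $[y^*]$.

A matrix is *connected* if its nonzero entries form a connected bipartite graph on the rows and columns. The *pattern* $M(y)$ is the zero-one matrix with ones where $Y(y)\ge0$. We use the following facts from [8, Lemmas 2.3 and 3.12, Theorems 3.4 and 3.10].

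* If $M$ is a connected zero-one matrix, then exactly one vector $y$ makes all row and column sums of $M\circ Y(y)$ equal to one. We denote it by $\mathcal N(M)$.
* Each class $[y]$ is a polyhedron with a vertex, and the pattern of every vertex is connected. If $Y(y)_+$ is connected, then $[y]=\{y\}$.

In this notation the *modified Newton method* [8, Algorithm 3.1] is
$$y^{k+1}=\mathcal N(M(\tilde y^k)),\qquad \tilde y^k\text{ a vertex of }[y^k]. \tag{1.1}$$
We consider it in exact arithmetic, with any rule for choosing the vertex.

We call $\hat X$ *nondegenerate* if $X^*$ is connected and $Y(y^*)$ has no zero entry. In this case $y^*$ is unique, strict complementarity holds, and the optimality equations have a nonsingular Jacobian at $y^*$.

#### 1.1.2 Parallel Computation

A computation is in NC if it takes polylogarithmic time on polynomially many processors. A problem in P is *P-complete* if every problem in P reduces to it in NC. Such a problem is not in NC unless $\mathrm P=\mathrm{NC}$, see [7].

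Matrix products, sorting and the solution of linear systems are in NC [3, 7]. Hence so is a Newton step, with or without regularization, and so is an exact line search for the dual objective.

**Remark 1.1.** The earlier work closest to our proofs is as follows.

1. Finite termination of Newton-type methods on piecewise affine systems is well known, e.g., [5, 11]. Section 2 adds an explicit radius that is valid for every vertex rule.
2. Maximum flow is P-complete [6], by a reduction that uses exponentially large capacities. Our data are zeros and ones, so the projection itself has to create the different scales.
3. Networks of resistors, diodes and amplifiers can approximate feedforward neural networks [14]. We also use weak coupling between layers, but have no amplifiers or adjustable conductances.
4. Inverses of zero-one matrices can have entries of size $n^{\Theta(n)}$ [1]. Lemma 3.1 produces a similarly extreme scale within the much smaller class of Newton matrices of (1.1).

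### 1.2 Contributions

1. For symmetric integer data, (1.1) is exact after one iteration from any distance below $1/(4n(n+1)^n)$. For general integer data, any distance below $1/(4n^{2n+1})$ suffices (Theorem 2.2).
2. For every $\delta\in(0,1)$ and infinitely many $n$, there are nondegenerate symmetric zero-one data on which (1.1) needs $\Omega(\delta n)$ iterations from some point within $n^{-(1-\delta)n}$ of $y^*$ (Theorem 4.1).
3. For such data, deciding whether $X^*_{ij}>0$ is P-complete, even given a point within $n^{-(1-\delta)n}$ of $y^*$ (Theorem 4.2). Unless $\mathrm P=\mathrm{NC}$, this excludes uniform quadratic convergence on that ball for all methods with NC iterations (Corollary 4.3).
4. For zero-one data, $O(d\log n)$ bits of $X^*$ suffice to evaluate a layered circuit of depth $d$. Conversely, standard scaling computes $b$ bits in randomized parallel time $b\cdot\operatorname{polylog}(n+b)$ (Section 5).

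## 2 One-Step Termination near the Solution

In this section we prove the positive result. No nondegeneracy is assumed.

**Lemma 2.1.** Let $\hat X$ be an integer matrix. Then $qX^*$ is an integer matrix for some positive integer $q\le n^{2n}$. If $\hat X$ is symmetric, we can take $q\le(n+1)^n$.

*Proof.* Suppose first that $\hat X$ is symmetric. By uniqueness, so is $X^*$. Let $S$ be the zero-one matrix of its support. Averaging the entries $(i,j)$ and $(j,i)$ of $Y(y^*)$ gives $X^*_{ij}=\hat X_{ij}+p_i+p_j$ on the support, where $p=(r+c)/2$. The row sums show that $Qp$ is an integer vector, where $Q=\operatorname{Diag}(Se)+S$. Note that
$$u^TQu=\tfrac12\sum_{i,j}S_{ij}(u_i+u_j)^2\quad\text{for all }u. \tag{2.1}$$

Choose a nonsingular principal submatrix of $Q$ of order $\operatorname{rank}Q$, and let $q$ be its determinant. This submatrix is positive definite with diagonal entries at most $n+1$, so $q\le(n+1)^n$ by Hadamard's inequality. The corresponding columns span the range of $Q$. By Cramer's rule, there is a vector $p'$ with $Qp'=Qp$ and $qp'$ integer. Applying (2.1) to $p-p'$ gives $p_i+p_j=p'_i+p'_j$ on the support, which proves the claim.

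For general $\hat X$, use the same argument with $p=(r,c)\in\mathbb R^{2n}$ and with $S$ the adjacency matrix of the bipartite support graph. The diagonal entries of $Q$ are then at most $n$. ∎

**Theorem 2.2.** Let $\hat X$ be an integer matrix, and let $q$ be as in Lemma 2.1. If $\operatorname{dist}(y^0,[y^*])<1/(4nq)$, then the iterate $y^1$ of (1.1) is a solution, for every choice of vertex.

*Proof.* Let $y^*$ be a nearest solution and $\epsilon=\|y^0-y^*\|$. Put $X=Y(y^0)_+$, $\tilde Y=Y(\tilde y^0)$ and $M=M(\tilde y^0)$. The entries of $X$ and $X^*$ differ by at most $2\epsilon<1/q$. Hence the support of $X^*$ lies in that of $X$, and so in that of $M$. Also, $\tilde Y=X$ on the support of $M$.

Choose a spanning tree $T$ of the graph of $M$ that contains a spanning tree of each component of the graph of $X^*$. There is a unique $\bar y$ such that $\bar Y=Y(\bar y)$ agrees with $X^*$ on $T$.

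In any matrix of the form $(r_i+c_j)$, the entry $(i,j)$ is an alternating sum of the at most $2n-1$ entries on the path in $T$ from row $i$ to column $j$. We apply this to $\bar Y-\hat X$, to $\bar Y-Y(y^*)$ and to $\bar Y-\tilde Y$. We obtain, respectively:

* $q\bar Y$ is an integer matrix;
* $\bar Y=X^*$ on the support of $X^*$;
* $|\bar Y_{ij}-\tilde Y_{ij}|\le(4n-2)\epsilon$ for all $i,j$.

Suppose that $X^*_{ij}=0$. If $M_{ij}=1$, then $0\le\tilde Y_{ij}\le2\epsilon$. Thus $|\bar Y_{ij}|\le4n\epsilon<1/q$, and $\bar Y_{ij}=0$. If $M_{ij}=0$, then $\bar Y_{ij}<1/q$, and so $\bar Y_{ij}\le0$.

Therefore $M\circ\bar Y=\bar Y_+=X^*$. This shows that $\bar y$ is a solution and that $\bar y=\mathcal N(M)=y^1$. ∎

## 3 Zero-One Matrices that Evaluate Circuits

In this section we construct the instances for our lower bounds. They have two parts. An *attenuator*, which may contain almost all the indices, produces a positive signal nearly as small as Lemma 2.1 allows. A family of *cells* then uses this signal to evaluate a Boolean circuit.

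### 3.1 A Graph Formulation

Let $\hat X$ be the adjacency matrix of a graph $G$ on $n$ vertices, where a loop is a diagonal entry equal to one. We identify graphs with their adjacency matrices. For $x\in\mathbb R^n$, define $y(x)$ by $r_i=x_i-x_n$ and $c_j=x_j+x_n-1$. Then
$$Y(y(x))_{ij}=\hat X_{ij}-1+x_i+x_j,\qquad \|y(x)-y(x')\|\le3\sqrt n\,\|x-x'\|_\infty. \tag{3.1}$$

The *value* of an edge $ij$ is $x_i+x_j$; a loop has value $2x_i$. We say that $x$ *balances* a vertex of a graph $H$ if the values of the edges of $H$ at that vertex sum to one, a loop being counted once.

Let $H$ be a connected spanning subgraph of $G$ with a loop. Any two vertices are joined by walks of both parities, so the matrix $H$ is connected. By (3.1), if $x$ balances every vertex of $H$, then $y(x)=\mathcal N(H)$.

### 3.2 The Attenuator

Let $\kappa\ge4$ be an integer, and put $D=\kappa(\kappa+1)$ and $N=D+4$. Let $R$ be the adjacency matrix of the path $1,2,\dots,N$ with a loop at each end. All row sums of $R$ equal two. The graph $\mathcal A_\kappa$ is built in three steps.

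1. Take the graph $J-R$, and add two vertices $t,t'$, each joined to $1,\dots,8$.
2. Add three disjoint complete graphs, with all loops, of orders $\kappa$, $\kappa+1$ and $2$.
3. Choose as *contacts* the vertex $N-1$ and, respectively, $\kappa-1$ vertices, one vertex and both vertices of the three complete graphs. Delete the loop at every contact. Join every contact to two new vertices $z,z'$, the *terminals*.

This graph is connected, has a loop, and has $D+2\kappa+11$ vertices.

**Lemma 3.1.** There are vectors $x^{\mathcal A},\gamma$ and numbers $\zeta,\Lambda$ with the following properties.

1. For each $\xi\in\mathbb R$, the vector $x^{\mathcal A}+\xi\gamma$ equals $\xi$ at the terminals and balances all other vertices of $\mathcal A_\kappa$. The edge values at each terminal sum to $1-\zeta+\Lambda\xi$.
2. $\|\gamma\|_\infty\le1$ and $0\le\Lambda\le2\kappa+6$.
3. $0<\zeta\le(2/D)^{D-4}$, and $\zeta<x^{\mathcal A}_i\le1/4$ at every nonterminal $i$.

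*Proof.* Consider the homogeneous equations $\sum_{j\sim i}(x_i+x_j)=0$ at the nonterminals. If $|x_i|=\|x\|_\infty$ at a nonterminal $i$, then the same holds at all its neighbours. By connectedness, $\|x\|_\infty$ is attained at a terminal.

Hence the balance equations at the nonterminals have a unique solution for each terminal value $\xi$. It has the form $x^{\mathcal A}+\xi\gamma$ with $\|\gamma\|_\infty\le1$. The coefficient $\Lambda$ is the sum of $1+\gamma_i$ over the $\kappa+3$ contacts. This proves item 2.

It remains to compute $x=x^{\mathcal A}$. When $\xi=0$, the two edges from a contact $i$ to the terminals have total value $2x_i$, which is the value of the deleted loop. So the equations are those of the graph before step 3. In particular, $x_i=1/(2a)$ on the complete graph of order $a$.

Let $\sigma=x_1+\dots+x_N$. Let $f_i$ be the total value of the edges from $i\in\{1,\dots,N\}$ to $t,t'$. Then $f_i=0$ for $i>8$, and $\sum_if_i=2$ because $t,t'$ are balanced. On the vertices $1,\dots,N$ the equations read
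$$(N-2)x-Rx+\sigma e+f=e.$$
Summing them gives $(2N-4)\sigma+2=N$, so $\sigma=1/2$. Writing $x_i=1/(2D)-u_i$, we obtain $((D+2)I-R)u=f$. Thus
$$u=\sum_{j\ge0}\frac{R^jf}{(D+2)^{j+1}},\qquad \|u\|_\infty\le\frac{\|f\|_\infty}{D}. \tag{3.2}$$

For $i\le8$ we have $f_i=x_t+x_{t'}+2x_i$, and these eight numbers have mean $1/4$. Since $D\ge20$,
$$|f_i-\tfrac14|\le4\|u\|_\infty\le\tfrac15\|f\|_\infty .$$
It follows that $3/16\le f_i\le5/16$ for $i\le 8$. By (3.2), $0<u_i\le5/(16D)$ for all $i$. Hence $3/(16D)\le x_i\le1/(2D)$ for $1\le i\le N$, and $x_t=x_{t'}\in[1/10,1/8]$.

Put $\zeta=u_{N-1}>0$. The edge values at a terminal sum to
$$\Big(\frac1{2D}-\zeta\Big)+\frac{\kappa-1}{2\kappa}+\frac1{2(\kappa+1)}+\frac12=1-\zeta .$$
On the path, vertex $N-1$ has distance $D-5$ from the support of $f$. So only the terms $j\ge D-5$ of (3.2) contribute to $\zeta$, and
$$\zeta\le\frac5{16D}\Big(\frac2{D+2}\Big)^{D-5}.$$
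This is less than both $(2/D)^{D-4}$ and $3/(16D)$. ∎

### 3.3 Circuits and Cells

**Definition 3.2.** A *layered circuit* of depth $d$ and width $w\ge2$ has layers $1,\dots,d$, each with at most $w$ gates. A gate $v$ has a set $I(v)$ of at most two predecessors in the previous layer. It is true exactly when no predecessor is true. Layer $j$ contains a distinguished gate $o_j$ with no predecessors, and layer 1 contains only $o_1$.

Deciding whether a given gate is true is P-complete. Indeed, this holds for general circuits of NOR gates [7]. Such a circuit can be layered by processing its gates in order, two layers per gate, and carrying every value together with its complement. The constants are supplied by the gates $o_j$ and their negations. By adding a layer, we may assume that the given gate is a predecessor of another gate.

Fix a layered circuit, and put $m=2\cdot10^6w$. A *block* is a set of $4m$ vertices. For $a\le4m$, let $H_a$ be the zero-one matrix of order $4m$ whose $(i,j)$ entry is one exactly when $(i+j)\bmod 4m<a$. It is symmetric, with row sums $a$. To *join two blocks with multiplicity $a$* means to use $H_a$ as the corresponding submatrix. A block may be joined to itself.

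The *cell* of a gate consists of six blocks $g^\pm,h_1^\pm,h_2^\pm$. For $i=1,2$ and each sign, we join

* $g^\pm$ to $h_i^\pm$ with multiplicity $4m$;
* $h_i^\pm$ to itself with multiplicity $m$;
* $h_i^+$ to $h_i^-$ with multiplicity $m$.

The cells are joined by *links*. A gate $v$ in layer $j\ge2$ receives

* an *excitatory link* leaving $o_{j-1}$, which joins $g^+(o_{j-1})$ to $g^-(v)$ with multiplicity 2;
* for each $u\in I(v)$, an *inhibitory link* leaving $u$, which joins $g^+(u)$ to $g^+(v)$ with multiplicity 1.

The excitatory link of $o_1$ joins both terminals of $\mathcal A_\kappa$ to every vertex of $g^-(o_1)$. Each vertex of that block receives two of its edges, so we assign it multiplicity 2 as well.

Let $G$ be the resulting graph and $\hat X$ its adjacency matrix. If the circuit has $\nu$ gates, then
$$n=D+2\kappa+11+24m\nu. \tag{3.3}$$
Define $x^{\rm base}$ to be $x^{\mathcal A}$ on the attenuator, $0$ on the $g$-blocks, and $1/(8m)$ on the $h$-blocks.

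### 3.4 The Newton Systems

Let $O$ be a set of gates, called *open*, that contains every $o_j$. Let $G_O$ be obtained from $G$ by deleting the links that leave gates outside $O$. All excitatory links remain, so $G_O$ is connected. Define recursively
$$s_v=1-\frac52\sum_{u\in I(v)\cap O}s_u. \tag{3.4}$$

The *level* of a gate is zero if it has no open predecessor. Otherwise it is one more than the largest level of an open predecessor. We call $O$ *admissible* if all open gates have level at most one. In that case all levels are at most two, $|s_v|\le4$ for open gates, and $|s_v|\le21$ for all gates.

The next result shows that the Newton system with pattern $G_O$ carries out the recursion (3.4).

**Proposition 3.3.** Let $O$ be admissible. There are a vector $x^O$ and a number $\xi$, with
$$\frac{\zeta}{2\kappa+6+8m}\le\xi\le\frac{\zeta}{2m},$$
such that the following hold.

1. $y(x^O)=\mathcal N(G_O)$ and $\|x^O-x^{\rm base}\|_\infty\le\xi$.
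2. $Y(y(x^O))$ is negative off the edges of $G$. It is positive on every edge of $G$ that does not belong to a link leaving a gate.
3. For each $j<d$ there is a number $\rho_j\ge\xi n^{-j}$ with the following property. On every link of $G$ leaving a gate $v$ in layer $j$, the edge values are within $\rho_j/2$ of $\rho_js_v$.

*Proof.* We first give the terminals an arbitrary value $\xi>0$ and balance the cells. We choose $\xi$ at the end. Put $\epsilon=w/m=5\cdot10^{-7}$ and $\theta=1/(8m)$.

*One cell.* We look for a vector that equals $\alpha^\pm$ on $g^\pm$ and $\theta+\beta^\pm$ on $h_1^\pm,h_2^\pm$. All edges of a link $\ell$ then have the same value $p_\ell$. Put $a_\ell=p_\ell$ if $\ell$ is present in $G_O$, and $a_\ell=0$ otherwise. Let $f^\pm$ be the sum of the $a_\ell$, weighted by multiplicity, over the links at $g^\pm$. The balance equations of the cell are
$$8m(\alpha^\pm+\beta^\pm)+f^\pm=0,\qquad 4m(\alpha^\pm+\beta^\pm)+m(3\beta^\pm+\beta^\mp)=0 .$$
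They are equivalent to
$$\alpha^\pm=\frac{f^\mp-5f^\pm}{16m},\qquad \beta^\pm=\frac{3f^\pm-f^\mp}{16m}. \tag{3.5}$$

*All cells.* Let $\Phi_j$ be the largest $|a_\ell|$ over the links entering layer $j$, with $\Phi_{d+1}=0$. The total multiplicity of the links entering a cell is at most $4$, and that of the links leaving it is at most $3w$. By (3.5), in layer $j$ we have
$$|\alpha^\pm|,\ |\beta^\pm|\le\epsilon(\Phi_j+\Phi_{j+1}). \tag{3.6}$$
Consider the affine map that sends $(a_\ell)$ to the cell variables by (3.5), and then recomputes $(a_\ell)$. The estimate (3.6) shows that it has Lipschitz constant at most $4\epsilon<1$ in the maximum norm. So the cell equations have a unique solution of the stated form, and $(a_\ell)$ is proportional to $\xi$.

For $1\le j<d$, (3.6) gives $\Phi_{j+1}\le\epsilon(\Phi_j+2\Phi_{j+1}+\Phi_{j+2})$. Downward induction on $j$ yields $\Phi_{j+1}\le\Phi_j$. Hence the right-hand side of (3.6) is at most $2\epsilon\Phi_j$.

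Let $\ell$ leave a gate $v$ in layer $j$. Write $a_{\rm exc}$ and $a_{\rm inh}$ for the numbers attached to the links entering $v$. By (3.5),
$$p_\ell=\theta\Big(a_{\rm exc}-\frac52\sum a_{\rm inh}\Big)+E_\ell . \tag{3.7}$$
The links leaving $v$ contribute at most $\epsilon\Phi_{j+1}$ to $|E_\ell|$. The other end of $\ell$ contributes at most $2\epsilon\Phi_{j+1}$. Therefore $\Phi_{j+1}\le6\theta\Phi_j+3\epsilon\Phi_{j+1}$, which gives $\Phi_{j+1}\le12\theta\Phi_j$ and
$$|E_\ell|\le36\epsilon\theta\Phi_j. \tag{3.8}$$

*Comparison with (3.4).* Let $b_j$ be the value of the excitatory link entering $o_j$. Put $\rho_j=\theta b_j$ and $\eta=10^{-4}$. We prove the following by induction on $j$.

* (a) $b_j>0$ and $\Phi_j\le5b_j$.
* (b) If $\ell$ leaves $o_j$, then $|p_\ell/\rho_j-1|\le\eta$.
* (c) If $\ell$ leaves a gate $v$ in layer $j$ of level $0$, $1$ or $2$, then $|p_\ell/\rho_j-s_v|$ is at most $45\eta$, $495\eta$ or $4995\eta$, respectively.

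By (3.8), statement (a) implies $|E_\ell|\le180\epsilon\rho_j\le\eta\rho_j$. By (3.7), it therefore implies (b).

For $j=1$ we have $\Phi_1=|b_1|$ and $|b_1-\xi|\le2\epsilon|b_1|$. Thus $\xi/2\le b_1\le2\xi$. This proves (a), and (c) follows from (b) because $o_1$ is the only gate.

Let $j\ge2$. Statement (b) for layer $j-1$ gives $b_j>0$ and $|\rho_{j-1}/b_j-1|\le2\eta$. Statement (c) for that layer gives $\Phi_j\le\frac92\rho_{j-1}\le5b_j$. This proves (a).

For (c), let $C\eta$ be the largest error bound in (c) among the open predecessors of $v$, with $C=0$ if there are none. The bracket in (3.7), divided by $\rho_{j-1}$, is within $(1+5C)\eta$ of $s_v$. Consequently,
$$|p_\ell/\rho_j-s_v|\le2\eta\cdot21+2(1+5C)\eta+\eta=(45+10C)\eta .$$
Taking $C=0,45,495$ proves (c).

Now $4995\eta<1/2$. Also $b_{j+1}\ge\rho_j/2$, so $\rho_j\ge\xi(16m)^{-j}\ge\xi n^{-j}$. This proves item 3.

*The terminals.* Use $x^{\mathcal A}+\xi\gamma$ on the attenuator. Write $b_1=\lambda\xi$, where $\lambda\in[1/2,2]$ does not depend on $\xi$. Each terminal has $4m$ link edges, so its edge values sum to $1-\zeta+\Lambda\xi+4m\lambda\xi$. The choice
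$$\xi=\frac{\zeta}{\Lambda+4m\lambda}$$
balances the terminals and satisfies the stated bounds. Let $x^O$ be the resulting vector. It balances every vertex of $G_O$. It differs from $x^{\rm base}$ by at most $\xi$ on the attenuator, and by at most $2\epsilon\Phi_1\le\xi$ on the cells. This proves item 1.

All entries of $x^O$ are below $1/2$, so $Y(y(x^O))$ is negative off the edges. The entries on the attenuator are positive by Lemma 3.1. Every edge inside a cell has value at least $1/(8m)-2\xi>0$, since $\zeta<1/8$. Finally, $b_1>0$. This proves item 2. ∎

**Theorem 3.4.** The matrix $\hat X$ is nondegenerate. Its solution is $y^*=y(x^{O^*})$, where $O^*$ is the set of true gates. If $ij$ is an edge of a link leaving a gate $v$, then $X^*_{ij}>0$ if, and only if, $v$ is true. Moreover,
$$|Y(y^*)_{ij}|\ge\tfrac12\,\xi\,n^{1-d},\qquad \|y(x^{\rm base})-y^*\|\le3\sqrt n\,\xi, \tag{3.9}$$
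where $\xi$ is the number given by Proposition 3.3 for $O^*$.

*Proof.* A true gate has no true predecessor. Hence $O^*$ is admissible, $s_v=1$ for true gates, and $s_v\le-3/2$ for false gates. By Proposition 3.3, $Y(y(x^{O^*}))$ is positive on $G_{O^*}$ and negative elsewhere. Its positive part is therefore doubly stochastic and connected. The bounds follow from Proposition 3.3 and (3.1). ∎

## 4 Lower Bounds near the Solution

In this section we fix $\delta\in(0,1)$ and let the attenuator contain most of the vertices. Suppose that
$$24m\nu\le\delta D/4 \tag{4.1}$$
and that $\kappa$ is sufficiently large in terms of $\delta$. By (3.3), $D\ge(1-\delta/2)n$. Hence $(D-4)\log(D/2)\ge(1-\delta/2-o(1))\,n\log n$, and Lemma 3.1 gives $\sqrt n\,\zeta\le n^{-(1-\delta)n}$. By Proposition 3.3 and (3.1), every admissible $O$ satisfies
$$\|y(x^O)-y^*\|,\ \ \|y(x^{\rm base})-y^*\|\ \le\ \frac{3\sqrt n\,\zeta}{m}\ \le\ n^{-(1-\delta)n}. \tag{4.2}$$

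### 4.1 The Modified Newton Method

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1)$ and infinitely many $n$, there are a nondegenerate symmetric zero-one matrix $\hat X$ of order $n$ and a point $y^0$ with $\|y^0-y^*\|\le n^{-(1-\delta)n}$, from which (1.1) needs at least $c_0\delta n$ iterations to reach $y^*$. This holds for every vertex rule.

*Proof.* We use a chain of negations. Put $v_1=o_1$. For $2\le j\le d$, let layer $j$ consist of $o_j$ and a gate $v_j$ with $I(v_j)=\{v_{j-1}\}$. Then $v_j$ is true exactly for odd $j$. Here $w=2$, so $m$ is an absolute constant. Take $\kappa$ large and $d=\lfloor\delta D/(200m)\rfloor$. Then (4.1) holds.

For odd $t$, let $O_t$ consist of all the $o_j$, the $v_j$ with odd $j\le t$, and the $v_j$ with even $j>t$. Only $v_{t+1}$ can be both open and of positive level, and its level is one. So $O_t$ is admissible. The recursion (3.4) gives
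$$s_{v_j}=\begin{cases}1&\text{if } j\le t\text{ is odd, or } j>t+2\text{ is even},\\ 19/4&\text{if } j=t+2,\\ -3/2&\text{otherwise.}\end{cases}$$
By Proposition 3.3, $Y(y(x^{O_t}))$ is positive on $G_{O_{t+2}}$ and negative elsewhere. Its positive part is connected, so the class of $y(x^{O_t})$ is a single point. The next iterate is therefore $y(x^{O_{t+2}})$.

Start at $y^0=y(x^{O_1})$, which is close enough to $y^*$ by (4.2). The matrix $Y(y^k)_+$ has support $G_{O_{2k+3}}$. As long as $2k+4<d$, this support contains a link leaving the false gate $v_{2k+4}$. By Theorem 3.4, $y^k$ is then not the solution. Since $d=\Omega(\delta n)$, the result follows. ∎

Theorems 2.2 and 4.1 locate the worst-case radius for symmetric zero-one data at $n^{-(1+o(1))n}$.

### 4.2 All Parallelizable Methods

We now show that the obstruction is not specific to the iteration (1.1).

**Theorem 4.2.** Fix $\delta\in(0,1)$. The following problem is P-complete under NC reductions.

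> Given a symmetric zero-one matrix $\hat X$ of order $n$, indices $i,j$, and a rational vector $y^0$, decide whether $X^*_{ij}>0$.

It remains P-hard on inputs for which $\hat X$ is nondegenerate and $\|y^0-y^*\|\le n^{-(1-\delta)n}$.

*Proof.* The problem is in P, because convex quadratic programs with rational data can be solved exactly in polynomial time [10].

Given a layered circuit and a gate $v$ that has a successor, choose a sufficiently large $\kappa$ satisfying (4.1). It can be taken polynomial in the size of the circuit. Construct $\hat X$, let $ij$ be an edge of a link leaving $v$, and put $y^0=y(x^{\rm base})$. The entries of $\hat X$ are explicit, and $x^{\mathcal A}$ solves a nonsingular linear system with small integer coefficients. So the construction is in NC. The claims follow from Theorem 3.4 and (4.2). ∎

**Corollary 4.3.** Assume that $\mathrm P\ne\mathrm{NC}$. Fix $\delta\in(0,1)$, and put $R_n=n^{-(1-\delta)n}$. Consider a deterministic iterative method whose state has a number of bits polynomial in the input size, and whose iterations are computed in NC. Then the estimate
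$$\|y^{k+1}-y^*\|\le\max\Big\{\frac{\|y^k-y^*\|^2}{2R_n},\ n^{-(1+\delta)n}\Big\},\qquad k\ge0,$$
cannot hold for all large $n$, all nondegenerate symmetric zero-one data, and all rational $y^0$ with $\|y^0-y^*\|\le R_n$.

*Proof.* Suppose that it holds. By induction,
$$\|y^k-y^*\|\le\max\{2R_n2^{-2^k},\ n^{-(1+\delta)n}\}.$$
After $O(\log n)$ iterations the error is at most $n^{-(1+\delta)n}$. By Lemma 2.1, $X^*_{ij}$ is either zero or at least $(n+1)^{-n}$. For large $n$, the entry $Y(y^k)_{ij}$ distinguishes these cases. The hard instances of Theorem 4.2 are thus solved in NC, a contradiction. ∎

The same proof excludes any such method that always reaches accuracy $n^{-(1+\delta)n}$ from this ball in polylogarithmically many iterations.

**Remark 4.4.** In our instances, $X^*$ is supported on the ones of $\hat X$. Every doubly stochastic $X$ with this property satisfies $\|X-\hat X\|^2=\|X\|^2-2n+\|\hat X\|^2$. Hence $X^*$ is the least-norm fractional perfect matching of the bipartite graph of $\hat X$. Deciding whether this fractional matching uses a given edge of an unweighted bipartite graph is therefore also P-complete.

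## 5 Precision and Parallel Time

In this section we relate the number of bits of $X^*$ to the parallel time needed to compute them.

**Corollary 5.1.** Evaluating a gate of a layered circuit of depth $d$ reduces in NC to computing one entry of $X^*$ with absolute error $n^{-O(d)}$. Here $\hat X$ is a nondegenerate symmetric zero-one matrix whose order $n$ is polynomial in the size of the circuit.

*Proof.* Take $\kappa=4$. Then $\zeta$ is an absolute positive constant, and $\xi\ge\zeta/n$. By Theorem 3.4, the relevant entry is zero if the gate is false, and at least $n^{-O(d)}$ if it is true. ∎

The converse is an application of standard scaling for quadratic flows [12]. We include a proof for completeness.

**Proposition 5.2.** Let $\hat X$ be a zero-one matrix and $b\ge1$ an integer. With high probability, a doubly stochastic $X$ with $\|X-X^*\|\le n2^{-b}$ can be computed in parallel time $b\cdot\operatorname{polylog}(n+b)$ on $\operatorname{poly}(n,b)$ processors.

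*Proof.* For $t=0,\dots,b$ we compute two integer matrices. The first is $Z\ge0$, with row and column sums $2^t$. The second has the form $Y=(2^t\hat X_{ij}+r_i+c_j)$. They satisfy
$$Y\le Z,\qquad Y_{ij}\ge Z_{ij}-1\ \text{ whenever }Z_{ij}>0. \tag{5.1}$$
Then $Z=(Y+\Delta)_+$ for a zero-one matrix $\Delta$. So $2^{-t}Z$ is the projection of $\hat X+2^{-t}\Delta$. Projections are nonexpansive, and thus $\|2^{-t}Z-X^*\|\le n2^{-t}$.

Stage 0 starts from $(Z,Y)=(I,\hat X-J)$. Each later stage starts by doubling both matrices. In either case (5.1) holds with $Z_{ij}-2$ in place of $Z_{ij}-1$.

To restore (5.1), form a network on the rows and columns. For each entry $(i,j)$ it has the following arcs of unit capacity:

* arcs from row $i$ to column $j$ with costs $Z_{ij}-Y_{ij}+k-1$, for $k\ge1$;
* arcs from column $j$ to row $i$ with costs $Y_{ij}-Z_{ij}+k$, for $1\le k\le Z_{ij}$.

At most $n^2$ arcs have negative cost, and each of them has cost $-1$. Hence no negative cycle uses an arc of cost greater than $n^2$. A minimum-cost circulation can therefore be found among the polynomially many arcs of cost at most $n^2$. This is a matching problem with polynomially bounded weights, which takes randomized polylogarithmic parallel time [9, 13].

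Add the net flow of the circulation to $Z$, obtaining $Z'$. By optimality, the arcs used for each entry all have the same direction and are the cheapest in that direction. So in the full residual network, the cheapest arc from row $i$ to column $j$ costs $Z'_{ij}-Y_{ij}$. If $Z'_{ij}>0$, the cheapest opposite arc costs $Y_{ij}-Z'_{ij}+1$.

There is no negative residual cycle. Shortest paths, computed in NC, thus give integer node potentials that make all these costs nonnegative. Absorbing the potentials into $r$ and $c$ restores (5.1). ∎

## 6 Conclusion

For symmetric zero-one data, the modified semismooth Newton method has worst-case radius $n^{-(1+o(1))n}$. From distance $n^{-(1+\delta)n}$ one iteration is exact, while from distance $n^{-(1-\delta)n}$ linearly many may be needed. Unless $\mathrm P=\mathrm{NC}$, no method with NC iterations always finishes from the larger distance in polylogarithmically many iterations. These lower bounds persist when the Jacobian is nonsingular.

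The bounds are worst-case and asymptotic, and the constants in the construction are large. They do not conflict with the small iteration counts observed on random data in [8]. For nonsymmetric zero-one data, our results place the radius between $n^{-(2+o(1))n}$ and $n^{-(1-o(1))n}$, and we leave its exact exponent open.

## References

[1] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997).

[2] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf, *Bipartite matching is in NC*, preprint, 2026. See also S. Kopparty and S. Saraf, *On the CGGRT criterion for detecting bipartite perfect matchings in NC*, arXiv:2607.15554.

[3] L. Csanky, *Fast parallel matrix inversion algorithms*, SIAM J. Comput., 5 (1976).

[4] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

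[5] A. Fischer and C. Kanzow, *On finite termination of an iterative method for linear complementarity problems*, Math. Program., 74 (1996).

[6] L. M. Goldschlager, R. A. Shaw, and J. Staples, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci., 21 (1982).

[7] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[8] H. Hu, H. Im, X. Li, and H. Wolkowicz, *A semismooth Newton-type method for the nearest doubly stochastic matrix problem*, Math. Oper. Res., 49 (2024), pp. 729–751. Statement numbers refer to arXiv:2107.09631.

[9] R. M. Karp, E. Upfal, and A. Wigderson, *Constructing a perfect matching is in Random NC*, Combinatorica, 6 (1986).

[10] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20 (1979).

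[11] X. Li, D. Sun, and K.-C. Toh, *On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope*, Math. Program., 179 (2020).

[12] M. Minoux, *A polynomial algorithm for minimum quadratic cost flow problems*, European J. Oper. Res., 18 (1984).

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

[14] B. Scellier and S. Mishra, *A universal approximation theorem for nonlinear resistive networks*, preprint, 2023.
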